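# A Short Regret Analysis of Stochastic Direct Search for Blind Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by budget allocation under noisy feedback, Achddou, Cappé and Garivier introduced two direct search methods, FDS-Plan and FDS-Seq. For a smooth, strongly convex cost whose minimizer is interior to a polytope, they bounded the expected regret after $T$ evaluations by $O((\log T)^{2/3}T^{2/3})$. We give a short, self-contained proof of this theorem. The key observation is that, once the search radius is small, the direction to the minimizer belongs to the cone being searched, wherever the iterate is. The constraints then need no separate analysis, and one induction controls the whole trajectory. The proof yields the stronger bound $O(\sqrt{T\log T})$ for the same algorithms, assumptions and tuning.

## 1 Introduction

### 1.1 Motivation: Blind Resource Allocation

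An advertiser splits a fixed budget between several channels every day and sees only a noisy measurement of the total outcome. Each trial allocation has to be feasible and has to be paid for. Direct search suits this situation: it compares the current allocation with a few feasible neighbors, moves when one of them is clearly better, and otherwise looks closer.

Achddou et al. (2024) proved that this strategy has sublinear regret. Their proof goes through a long chain of lemmas, first without constraints and then with them. We show that three short lemmas suffice.

### 1.2 Model

The feasible set is
$$\mathcal D=\{x\in\mathbb R^d:\ s_i(x)\ge 0,\ 1\le i\le m\},\qquad s_i(x)=u_i-p_i^\top x .$$
We normalize $\|p_i\|=1$, so that the slack $s_i(x)$ of a feasible point is its distance to the $i$-th hyperplane.

At each time $t=1,\dots,T$, where $T\ge2$, the learner picks $y_t\in\mathcal D$ and observes $f(y_t)+\epsilon_t$. Given the past and the choice of $y_t$, the noise is centered and $\sigma$-subgaussian, for a known $\sigma>0$. With $x_\star$ the minimizer of $f$ on $\mathcal D$, the regret is
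$$R_T=\sum_{t=1}^T g(y_t),\qquad g(x)=f(x)-f(x_\star).$$

**Assumption 1.** On $\mathcal D$, the function $f$ is $a$-strongly convex and has a $\beta$-Lipschitz gradient.

**Assumption 2.** The set $\mathcal D$ lies in a ball of radius $b$, and $x_\star$ is interior: $\Delta:=\min_i s_i(x_\star)>0$.

Under these assumptions $\nabla f(x_\star)=0$. Hence, for every $x\in\mathcal D$,
$$\frac a2\|x-x_\star\|^2\le g(x)\le\frac\beta2\|x-x_\star\|^2,\qquad a\|x-x_\star\|^2\le\nabla f(x)^\top(x-x_\star).\tag{1}$$

### 1.3 Related Works

The result that we reprove is Theorem 2 of Achddou et al. (2024), and we know of no other proof of it. Its $T^{2/3}$ rate is the one quoted by Ding et al. (2025) in their later study of sequential tests. The original argument adapts the complexity analysis of Gratton et al. (2019) to show that the iterates eventually stay away from the boundary. It then appeals to an unconstrained analysis, in which the summability of the squared radii is combined with Hölder's inequality.

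The closest work in method is that of Konečný and Richtárik (2014), on noiseless and unconstrained direct search. They group iterations by radius and bound the size of each group by dividing the optimality gap by the required decrease. Our Lemma 2 is this counting argument. Linear convergence in that setting was also proved by Dodangeh and Vicente (2016).

Approximate tangent cones, and the stationarity estimates that they give at unsuccessful iterations, come from Lewis and Torczon (2000) and Kolda et al. (2007). Testing the gradient against $x_\star-x$ and exploiting an interior minimizer are familiar ideas for Frank–Wolfe methods. See Guélat and Marcotte (1986) and, for a recent use, Li et al. (2026).

On the stochastic side, Jamieson et al. (2012) obtain reliable comparisons by repeated sampling. Summing regret over geometrically decreasing scales is a standard bandit technique. Agarwal et al. (2011) use it to obtain regret $\tilde O(\sqrt T)$ with an ellipsoid-type method. Shamir (2013) proves a worst-case lower bound of order $\sqrt T$, even for quadratic costs.

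### 1.4 Contribution

We simplify the original proof in three ways.

- A comparison of two slacks (Lemma 1) handles the constraints. There is no constrained stationarity measure, no bound on the time needed to leave the boundary, and no reduction to an unconstrained problem.
- A single invariant, $g(x_k)\le M\alpha_k^2$, holds from the first iteration (Lemma 2). It replaces the comparison of gradients along the trajectory, the summability lemma and Hölder's inequality.
- One concentration argument (Lemma 3) covers both algorithms.

No result from the direct search literature is used without proof. Section 2 recalls the algorithms. Section 3 states the results and the three lemmas, and the complete proofs follow in the supplementary material.

## 2 Algorithms

### 2.1 Description of the Algorithms

The parameters are $x_0\in\mathcal D$, $\alpha_0>0$, $c>0$ and $\theta,\delta\in(0,1)$. Iteration $k$ starts from an iterate $x_k$, a radius $\alpha_k$ and a set $\mathbb D_k$ of unit vectors. Put
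$$\rho_k=c\alpha_k^2,\qquad N_k=\left\lceil\frac{32\sigma^2\log(2/\delta)}{\rho_k^2}\right\rceil .$$

The feasible trial points $x_k+\alpha_kv$, $v\in\mathbb D_k$, are compared with $x_k$ one after the other. A *comparison* estimates the decrease
$$\gamma=f(x_k)-f(x_k+\alpha_kv)$$
by the difference $\hat\gamma$ of two empirical means. These use the $n$ samples at $x_k$ and the $n'$ samples at the trial point drawn during the current iteration. The trial point is accepted if $\hat\gamma\ge\rho_k$, and rejected otherwise.

At the first acceptance the iteration ends and is *successful*: $x_{k+1}$ is the accepted point and $\alpha_{k+1}=\alpha_k$. If no point is accepted, the iteration is *unsuccessful*: $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

The two algorithms differ only in their sample sizes.

- **FDS-Plan** takes $n=n'=N_k$.
- **FDS-Seq** repeatedly samples whichever of the two points has the smaller count (the trial point in case of a tie). It stops as soon as both counts are positive and
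$$|\hat\gamma-\rho_k|\ge r(n,n')\quad\text{or}\quad\min(n,n')\ge N_k,\tag{2}$$
where $r(n,n')=\sqrt{2\sigma^2\log(1/\delta)\,(1/n+1/n')}$.

In both cases the samples at $x_k$ are shared by the comparisons of iteration $k$, and no count exceeds $N_k$. Iteration $k$ therefore makes at most $(|\mathbb D_k|+1)N_k$ evaluations. Every completed comparison of either algorithm satisfies (2).

### 2.2 Conventions

The run stops after $T$ evaluations, possibly in the middle of a comparison. We round $N_k$ up and reset the success flag of the pseudocode at each iteration. The first inequality of (2) is printed in the opposite direction in Condition 1 of Achddou et al. (2024). This is a misprint: (2) is the test that they analyze in their Appendix C.4.

## 3 Regret Analysis

The search directions have to fit the nearby constraints. For $x\in\mathcal D$ and $\alpha>0$, the $\alpha$-binding constraints and the approximate tangent cone are
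$$I(x,\alpha)=\{i:\ s_i(x)\le\alpha\},\qquad \mathcal T(x,\alpha)=\{w:\ p_i^\top w\le0\ \text{ for all } i\in I(x,\alpha)\}.$$
A set *generates* a cone if the cone is exactly the set of its nonnegative combinations.

**Assumption 3.** There are constants $S$ and $\kappa>0$ such that every $\mathbb D_k$ has at most $S$ elements and contains a set $\mathcal G_k$ generating $\mathcal T(x_k,\alpha_k)$, with the following property. For all $z\in\mathbb R^d$ and $\tau\ge0$,
$$z^\top v\le\tau\ \text{ for all } v\in\mathcal G_k\quad\Longrightarrow\quad z^\top w\le\frac{\tau}{\kappa}\|w\|\ \text{ for all } w\in\mathcal T(x_k,\alpha_k).\tag{3}$$

This asks no more than the original theorem. There, $|\mathbb D_k|$ is bounded, $\mathbb D_k$ contains generators of all the cones $\mathcal T(x,\alpha)$, and the proof works with a uniform lower bound on a cosine measure. Appendix C checks that either of the last two conditions gives (3).

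Below, constants may depend on the problem and on $x_0,\alpha_0,c,\theta,S,\kappa$, but not on $T$ or $\delta$.

### 3.1 Warm-up: Runs with Correct Comparisons

Call a completed comparison *correct* if it accepts and $\gamma\ge\rho_k/2$, or if it rejects and $\gamma\le3\rho_k/2$. Our first result involves no probability.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ such that the following holds for every $K$. If all comparisons completed in iterations $0,\dots,K-1$ are correct, then these iterations contribute at most $C\sqrt{T\log(2/\delta)}$ to $R_T$.*

#### 3.1.1 Elements of Proof

In resource allocation, a constraint is nearly binding when some resource receives almost nothing. An interior optimum gives that resource more, so moving towards the optimum relaxes the constraint. In general, $x_\star-x\in\mathcal T(x,\alpha)$ for every $x\in\mathcal D$ as soon as $\alpha\le\Delta$. The search can therefore fail only close to $x_\star$.

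**Lemma 1.** *There is a constant $L$ such that $\|x_k-x_\star\|\le L\alpha_k$ whenever iteration $k$ is unsuccessful and its comparisons are correct.*

Each radius $\alpha$ is thus entered with an optimality gap $O(\alpha^2)$, and each success removes at least $c\alpha^2/2$ from that gap.

**Lemma 2.** *There are a constant $A$ and a constant integer $J$ with the following property. If the run reaches iteration $k$ and all comparisons of earlier iterations are correct, then*

1. *$x_k$ and its trial points lie within distance $A\alpha_k$ of $x_\star$;*
2. *no value occurs more than $J$ times among $\alpha_0,\dots,\alpha_k$.*

At radius $\alpha$, the algorithm consequently makes $O(\alpha^{-4}\log(2/\delta))$ evaluations, each of regret $O(\alpha^2)$. Theorem 1 follows by summing a geometric series. The proofs are in Appendix A.

### 3.2 The Noisy Setting

**Theorem 2.** *Under Assumptions 1–3, FDS-Plan with $\delta=T^{-4/3}$ and FDS-Seq with $\delta=T^{-10/3}$ satisfy*
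$$\mathbb E[R_T]=O\big(\sqrt{T\log T}\big).$$
*In particular, $\mathbb E[R_T]=O\big((\log T)^{2/3}T^{2/3}\big)$.*

The last statement is Theorem 2 of Achddou et al. (2024). The gain in rate comes from part 2 of Lemma 2, which shows that the radii decay geometrically. The original proof uses only the summability of their squares.

#### 3.2.1 Elements of Proof

The noise enters through one estimate.

**Lemma 3.** *Let $\delta$ be as in Theorem 2, and fix $k$ and $j$. For either algorithm, the probability that the $j$-th comparison of iteration $k$ is completed and is not correct is at most $2T^{-4/3}$.*

We need this estimate only for the first $O(\log T)$ iterations. If their comparisons are correct, the radius is $O(T^{-2})$ afterwards, and later mistakes cannot carry the iterate far. The proofs are in Appendix B.

## 4 Conclusion

With an interior minimizer, linear constraints add only a comparison of slacks to the regret analysis of direct search. The resulting proof shows that FDS-Plan and FDS-Seq attain the $\sqrt T$ rate up to a factor $\sqrt{\log T}$. Achddou et al. (2024) had expected that reaching the exponent $1/2$ would require another sampling scheme. Like theirs, our theorem does not cover a minimizer on the boundary, where the quadratic upper bound in (1) can fail.

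# Supplementary Material

**Outline.** Appendices A and B prove Theorems 1 and 2. Appendix C verifies that Assumption 3 covers the hypotheses of the original theorem.

## A Runs with Correct Comparisons

### A.1 Preliminary Results

We use the constants
$$L=\max\left\{\frac{2b}{\Delta},\ \frac{3c+\beta}{2a\kappa}\right\},\qquad M=\max\left\{\frac{g(x_0)}{\alpha_0^2},\ \frac{\beta L^2}{2\theta^2}\right\},$$
$$A=1+\sqrt{2M/a},\qquad J=1+\lfloor 2M/c\rfloor .$$

**Proof of Lemma 1.** Write $x=x_k$ and $\alpha=\alpha_k$. If $\alpha>\Delta$, then $\|x-x_\star\|\le2b\le L\alpha$. Suppose now that $\alpha\le\Delta$. For every $i\in I(x,\alpha)$,
$$p_i^\top(x_\star-x)=s_i(x)-s_i(x_\star)\le\alpha-\Delta\le0 .$$
Thus $x_\star-x\in\mathcal T(x,\alpha)$.

Let $v\in\mathcal G_k$. The point $x+\alpha v$ is feasible: the slacks indexed by $I(x,\alpha)$ do not decrease, while the others exceed $\alpha$ and decrease by at most $\alpha$. This point was therefore compared with $x$ and correctly rejected. By smoothness,
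$$-\alpha\nabla f(x)^\top v\le f(x)-f(x+\alpha v)+\frac\beta2\alpha^2\le\frac{3c+\beta}{2}\,\alpha^2 .$$
Apply (1), and then (3) with $z=-\nabla f(x)$ and $w=x_\star-x$:
$$a\|x-x_\star\|^2\le-\nabla f(x)^\top(x_\star-x)\le\frac{3c+\beta}{2\kappa}\,\alpha\,\|x-x_\star\| .$$
Hence $\|x-x_\star\|\le L\alpha$. ∎

**Proof of Lemma 2.** We show by induction that
$$g(x_j)\le M\alpha_j^2\qquad(0\le j\le k).\tag{4}$$
This holds for $j=0$ by the choice of $M$. A successful iteration decreases $g$ and keeps the radius, so it preserves (4). After an unsuccessful iteration $j$, Lemma 1 and (1) give
$$g(x_{j+1})=g(x_j)\le\frac\beta2L^2\alpha_j^2\le M\alpha_{j+1}^2 .$$

By (4) and (1), $\|x_k-x_\star\|\le\sqrt{2M/a}\,\alpha_k$. The trial points are at distance $\alpha_k$ from $x_k$, which proves part 1.

If $\alpha_j=\dots=\alpha_{j+l}$ with $j+l\le k$, then iterations $j,\dots,j+l-1$ are successful. Each lowers $g$ by at least $c\alpha_j^2/2$, so $l\,c\alpha_j^2/2\le g(x_j)\le M\alpha_j^2$. Thus $l+1\le J$, which proves part 2. ∎

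### A.2 Regret Bound

**Proof of Theorem 1.** Since $\alpha_k\le\alpha_0$, we have $N_k\le\Lambda/\alpha_k^4$, where $\Lambda=32\sigma^2\log(2/\delta)/c^2+\alpha_0^4$. By Lemma 2 and (1), iterations $0,\dots,K-1$ make at most $J(S+1)\Lambda/\alpha^4$ evaluations at any given radius $\alpha$. Each of these has regret at most $\beta A^2\alpha^2/2$.

Fix $h>0$. At most $T$ evaluations are made at radii $\alpha\le h$. The radii $\alpha>h$ form a geometric progression of ratio $\theta$, so the sum of $\alpha^{-2}$ over them is at most $h^{-2}/(1-\theta^2)$. The total contribution is therefore at most
$$\frac{\beta A^2}{2}\left(Th^2+\frac{Q}{h^2}\right),\qquad\text{where } Q=\frac{J(S+1)\Lambda}{1-\theta^2}.$$
The choice $h^4=Q/T$ gives $\beta A^2\sqrt{QT}$. This proves the theorem, since $Q$ is at most a constant times $\log(2/\delta)$. ∎

## B Noisy Set-Up

### B.1 Intermediate Result

We use the Azuma–Hoeffding inequality in the following form. If each weight $\omega_t$ is determined before $\epsilon_t$ is drawn, and $\sum_{t\le T}\omega_t^2\le1$, then
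$$\mathbb P\left(\Big|\sum_{t\le T}\omega_t\epsilon_t\Big|\ge\sqrt{2\sigma^2\log(1/\delta)}\right)\le2\delta.\tag{5}$$
Indeed, successive conditioning shows that $\exp\big(\sum_t(\lambda\omega_t\epsilon_t-\lambda^2\sigma^2\omega_t^2/2)\big)$ has mean at most $1$. Markov's inequality with $\lambda=\pm\sqrt{2\log(1/\delta)}/\sigma$ then gives (5).

**Proof of Lemma 3.** Suppose that the comparison ends with counts $(n,n')$ and that $|\hat\gamma-\gamma|<r(n,n')$. If the first alternative of (2) holds, then $\gamma-\rho_k$ and $\hat\gamma-\rho_k$ have the same sign. If the second holds, then $r(n,n')^2\le\rho_k^2/8$, so $|\hat\gamma-\gamma|<\rho_k/2$. In both cases the comparison is correct.

Now let $n,n'$ be positive integers known at the start of iteration $k$, and put $\nu=\sqrt{1/n+1/n'}$. Within iteration $k$, give weight $1/(n\nu)$ to the first $n$ samples at $x_k$, and weight $-1/(n'\nu)$ to the first $n'$ samples at the $j$-th feasible trial point. Give weight $0$ to every other evaluation. These weights meet the conditions of (5), whether or not all the designated samples are drawn.

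If the comparison ends with counts $(n,n')$, then $\hat\gamma-\gamma=\nu\sum_t\omega_t\epsilon_t$. By (5) and the first paragraph, the probability that it ends with these counts and is not correct is at most $2\delta$.

For FDS-Plan the only possible pair is $(N_k,N_k)$, and $2\delta=2T^{-4/3}$. For FDS-Seq, a union bound over $(n,n')\in\{1,\dots,T\}^2$ gives $2\delta T^2=2T^{-4/3}$. ∎

### B.2 Regret Analysis of FDS-Plan and FDS-Seq

**Proof of Theorem 2.** Set $q=\lceil 2\log T/\log(1/\theta)\rceil$ and $K=Jq$. Let $\mathcal E$ be the event that all comparisons completed in iterations $0,\dots,K-1$ are correct.

By Lemma 3, $\mathbb P(\mathcal E^c)\le2SKT^{-4/3}$. By (1), $R_T\le2\beta b^2T$ on every run. Hence $\mathcal E^c$ contributes $O(T^{-1/3}\log T)$ to $\mathbb E[R_T]$.

On $\mathcal E$, Theorem 1 bounds the regret of iterations $0,\dots,K-1$. If the run reaches iteration $K$, part 2 of Lemma 2 shows that $\alpha_0,\dots,\alpha_K$ take at least $q+1$ distinct values. Thus $\alpha_K\le\theta^q\alpha_0\le\alpha_0/T^2$.

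Every later move has length at most $\alpha_K$, whether or not it results from a correct comparison. Each move requires an evaluation, so fewer than $T$ moves precede any given evaluation. By part 1 of Lemma 2, all points evaluated from iteration $K$ onwards lie within $(A+T)\alpha_K$ of $x_\star$. By (1), their total regret is at most
$$T\cdot\frac\beta2\,(A+T)^2\,\frac{\alpha_0^2}{T^4}=O(1/T).$$

Adding the three contributions gives
$$\mathbb E[R_T]\le C\sqrt{T\log(2/\delta)}+O(T^{-1/3}\log T)=O\big(\sqrt{T\log T}\big).\qquad∎$$

## C On the Direction Sets

We check that (3) holds in each of three situations. The first is the condition used in the proof of Achddou et al. (2024). The second is the usual implementation. The third is their Assumption 4 as stated.

**(a) The cosine measure is bounded below.** Let $P$ be the projection onto $\mathcal T(x_k,\alpha_k)$. The condition is that $\max_{v\in\mathcal G_k}z^\top v\ge\kappa\|Pz\|$ whenever $Pz\ne0$. For $w$ in the cone, $z^\top w\le(Pz)^\top w\le\|Pz\|\,\|w\|$, and (3) follows.

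**(b) All the sets $\mathcal G_k$ lie in one finite set $E$.** This case is classical (Lewis and Torczon, 2000). Let $\kappa>0$ be the least distance from $0$ to the convex hull of a nonempty linearly independent subset of $E$. By Carathéodory's theorem, any nonzero $w$ in the cone is a combination $\sum_v\lambda_vv$ of linearly independent vectors of $\mathcal G_k$, with $\lambda_v\ge0$. Then $\|w\|\ge\kappa\sum_v\lambda_v$. The premise of (3) gives $z^\top w\le\tau\sum_v\lambda_v\le\tau\|w\|/\kappa$.

**(c) Each $\mathbb D_k$ contains generators of every cone $\mathcal T(x,\alpha)$.** There are at most $2^m$ such cones. Let $E$ be the finite set of unit vectors on the extreme rays of those that contain no line. A polyhedral cone containing no line is generated by its extreme rays, and any generating set meets each of these rays. Hence $E\subset\mathbb D_k$. By (b), it suffices to show that every $\mathcal T(x,\alpha)$ is generated by a subset of $E$.

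We use downward induction on $|I(x,\alpha)|$. Only a cone containing a line $\mathbb R\ell$ needs an argument. Moving from $x$ along $\pm\ell$ then leaves the slacks indexed by $I(x,\alpha)$ unchanged. Since $\mathcal D$ is bounded, in each direction there is a first point $x^\pm\in\mathcal D$ at which some other slack has dropped to $\alpha$. Thus $I(x^\pm,\alpha)\supsetneq I(x,\alpha)$, and every new index $i$ satisfies $\pm p_i^\top\ell>0$.

It follows that $\mathcal T(x^\pm,\alpha)\subset\mathcal T(x,\alpha)$. Moreover, any $w\in\mathcal T(x,\alpha)$ satisfies $w\mp\mu\ell\in\mathcal T(x^\pm,\alpha)$ for large $\mu$. Averaging these two vectors gives
$$\mathcal T(x,\alpha)=\mathcal T(x^+,\alpha)+\mathcal T(x^-,\alpha),$$
and the induction hypothesis applies to both summands. ∎
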